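# The exact minimax risk of change point detection in Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing for a jump in the mean of a Gaussian process observed at $n$ points of $[0,1]$. For stationary processes of smoothness $\nu$ on a regular grid, Keshavarz, Scott and Nguyen showed that the generalized likelihood ratio test (GLRT) detects jumps of order $n^{-\nu}\sqrt{\log n}$. They proved a lower bound of order $n^{-\nu}$ when $\nu+1/2$ is an integer. We determine the minimax risk itself, up to an explicit additive error, for every $\nu>0$, every design, and every covariance of Sobolev type, stationary or not. On the grid this closes the logarithmic gap and, for spectral densities with a power tail, gives the sharp constant and the limiting risk curve. A plug-in test attains the same curve without knowing the covariance or its smoothness. We also find the exact asymptotic risk for the Gaussian covariance function, where there is no logarithmic penalty.

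## 1 Introduction

When a continuous random process is sampled more and more densely on a bounded interval, each observation becomes predictable from its neighbours. Very small discontinuities in the mean then become visible. This paper determines how small they can be.

Let $G$ be a centred Gaussian process on $[0,1]$ with covariance $K$. We observe it at points $x_1<\dots<x_n$, possibly with a jump added between $x_t$ and $x_{t+1}$ for an unknown $t$. The quantity of interest is the smallest achievable sum of the false alarm probability and the worst probability of missing a jump of size at least $b$.

**Previous works.** This fixed domain problem was posed by Keshavarz, Scott and Nguyen [12], for $x_k=k/n$ and spectral densities decaying like $|\omega|^{-2\nu-1}$. Their main result (Theorem 3.1 there) is that the GLRT has risk at most $\delta$ once $b\ge Cn^{-\nu}\sqrt{\log(n/\delta)}$. Their lower bound (Theorem 6.1) is of order $n^{-\nu}$ and requires $\nu+1/2\in\mathbb N$. They conjectured that it extends to all $\nu$. They also studied plug-in tests in parametric families of known smoothness. For the Gaussian covariance they gave the sufficient condition $b\ge C(C_0n)^{-n/2}\sqrt{\log(n/\delta)}$, with $C_0$ unspecified.

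Sharp constants have since been found for change points in independent noise [15] and for bumps in stationary time series [6]. The assumptions of [6] explicitly exclude fixed domain covariances. Under fixed domain sampling, Bibinger and Sonntag [1] treat fractional processes with unknown Hurst index $H<1$ and varying volatility. They obtain a Gumbel null limit and consistency against jumps of size $n^{-\gamma}$, $\gamma<H$. Tests for changes in the hyperparameters of a Gaussian process are developed in [11]. We know of no earlier work that closes the gap in [12].

For one signal among $n$ independent Gaussian coordinates, the risk curve $\Phi(\sqrt{2\log n}-\mu)$ and the truncated second moment method are classical [3, 10]. Rates for unequal variances are in [4]. The integral of an inverse spectral density, familiar from Kolmogorov's interpolation formula, enters a detection boundary in [8]. We use these ideas below.

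**Overview of main results.**

1. Theorem 3.1 is a non-asymptotic formula for the minimax risk. It holds for all $\nu>0$ and all designs, and it does not require stationarity. It gives the rate $n^{-\nu}\sqrt{\log n}$ on the grid, which is stronger than the lower bound conjectured in [12]. On a uniform random design the rate is $n^{-\nu}(\log n)^{\nu+1/2}$.
2. For stationary processes on the grid, Theorem 3.2 identifies the constant and shows that the GLRT attains the whole minimax risk curve.
3. Theorem 3.3 gives the exact asymptotic risk for the Gaussian covariance.
4. Theorem 4.1 attains the curve of Theorem 3.2 when the spectral density, including $\nu$, is unknown.

The main new tool is Proposition 5.1. It shows that the likelihood scores of different locations are weakly correlated, uniformly over all designs.

**Structure of the paper.** Section 2 defines the problem and the tests. Sections 3 and 4 treat known and unknown covariance. Section 5 states the inequality behind the lower bounds, and Section 6 discusses limitations. Proofs are in Appendix A and auxiliary results in Appendix B.

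**Notation.** $\Phi$ is the standard normal distribution function, and $r_n=\sqrt{2\log n}$. We write
$$s=\nu+\tfrac12=m+\theta,\qquad m=\lfloor s\rfloor,\qquad \kappa=\nu\wedge\tfrac12 .$$
For an interval $U$, let $[g]_{0,U}=\|g\|_{L^2(U)}$. For $0<\theta<1$, let
$$[g]_{\theta,U}^2=\iint_{U^2}\frac{(g(x)-g(y))^2}{|x-y|^{1+2\theta}}\,dx\,dy .$$
The norm of the Sobolev space $H^s(0,1)$ is given by $\|f\|_s^2=\|f\|_{L^2}^2+[f^{(m)}]_{\theta,[0,1]}^2$. Likewise $\|g\|_\theta^2=\|g\|_{L^2}^2+[g]_{\theta,[0,1]}^2$. It is standard that $\|f^{(m)}\|_\theta\lesssim\|f\|_s$.

The spectral density of a stationary covariance is $\hat K(\omega)=\int K(r)e^{-i\omega r}dr$. For a finite sequence, $\hat a(\lambda)=\sum_ja_je^{ij\lambda}$. We fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$, and on $\alpha$ when the set $\mathcal C_{n,\alpha}$ below is used.

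## 2 Problem formulation and detection algorithms

### 2.1 The model

A design is any set of points $0\le x_1<\dots<x_n\le1$ with $n\ge2$. Put $\Delta_t=x_{t+1}-x_t$ and $\Sigma_n=[K(x_j,x_k)]$. Let $\xi_t\in\mathbb R^n$ have entries $-1/2$ for $k\le t$ and $1/2$ for $k>t$. Given $b>0$ and a nonempty set $\mathcal C\subset\{1,\dots,n-1\}$, we test
$$X\sim\mathbb P_0=N(0,\Sigma_n)\quad\text{against}\quad X\sim\mathbb P_{t,\beta}=N(\beta\xi_t,\Sigma_n),\quad t\in\mathcal C,\ |\beta|\ge b .$$
The risk of a test $T$ is
$$\varphi_n(T;b)=\mathbb P_0(T=1)+\sup_{t\in\mathcal C,\,|\beta|\ge b}\mathbb P_{t,\beta}(T=0).$$
The minimax risk is $\varphi_n^*(b)=\inf_T\varphi_n(T;b)$. The smallest detectable jump is $b_n^*(\delta)=\inf\{b:\varphi_n^*(b)\le\delta\}$.

By the *grid setting* we mean that of [12]: $x_k=k/n$ and $\mathcal C=\mathcal C_{n,\alpha}=\{t:t\wedge(n-t)>\alpha n\}$, with $\alpha\in(0,1/2)$ fixed.

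### 2.2 Detection procedures

The information and the standardized score at $t$ are
$$I_t=\xi_t^\top\Sigma_n^{-1}\xi_t,\qquad Z_t=I_t^{-1/2}\xi_t^\top\Sigma_n^{-1}X .$$
Under $\mathbb P_{t,\beta}$ we have $Z_t\sim N(\beta\sqrt{I_t},1)$. The GLRT with threshold $r$ is $T_{GLRT}=\mathbf 1\{\max_{t\in\mathcal C}|Z_t|\ge r\}$.

When $I_t$ varies with $t$, the threshold should vary too. Put $\mu_t=b\sqrt{I_t}$ and $\mu=\min_{t\in\mathcal C}\mu_t$. Let $u\ge0$ be the unique solution of
$$\sum_{t\in\mathcal C}\exp\Big(-\tfrac12(u+\mu_t-\mu)^2\Big)=1, \tag{2.1}$$
and let $\ell=u\vee(\mu/2)$. The *balanced test* is
$$T_{BAL}=\mathbf 1\big\{|Z_t|\ge\ell+\mu_t-\mu\ \text{ for some }t\in\mathcal C\big\}.$$
If all $I_t$ are equal, then $u=\sqrt{2\log|\mathcal C|}$ and $T_{BAL}$ is a GLRT.

## 3 Detection risk: known $\Sigma_n$

### 3.1 Arbitrary designs

**Assumption 3.1.** For some $\nu>0$, the reproducing kernel Hilbert space of $K$ is $H^{\nu+1/2}(0,1)$, with an equivalent norm.

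By Lemma B.1, this holds whenever $\hat K$ is bounded and $\hat K(\omega)\asymp|\omega|^{-2\nu-1}$ at infinity. It also holds for the triangular covariance, whose spectral density has infinitely many zeros. It thus covers the Matérn, powered exponential, rational and triangular families considered in [12]. It is preserved under multiplication of $G$ by a smooth positive function and under smooth diffeomorphisms of $[0,1]$.

**Theorem 3.1.** *Under Assumption 3.1 there is $C=C(K)$ such that, for every design, every $\mathcal C$ and every $b>0$,*
$$\Phi(u-\mu)-C\,\frac{\log(2+\ell)}{\ell}\ \le\ \varphi_n^*(b)\ \le\ \varphi_n(T_{BAL};b)\ \le\ \Phi(u-\mu)+\frac2\ell .$$

For $\delta\in(0,1]$, let $\bar b(\delta)\ge0$ solve $\sum_{t\in\mathcal C}\exp(-\bar b^2I_t/2)=\delta$.

**Corollary 3.1.** *Let Assumption 3.1 hold. The constants below do not depend on $\delta\in(0,1/2]$.*

*(a) For every design and every $\mathcal C$, we have $b_n^*(\delta)\asymp\bar b(\delta)$.*

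*(b) Suppose that $\bar b(1)^2\min_{t\in\mathcal C}I_t\to\infty$ along a sequence of designs. Then $\varphi_n^*(\gamma\bar b(1))$ tends to $1$ for $0<\gamma<1$ and to $0$ for $\gamma>1$.*

*(c) In the grid setting, (b) applies, and $b_n^*(\delta)\asymp n^{-\nu}\sqrt{\log(n/\delta)}$ for large $n$.*

*(d) Let the design consist of $n$ independent uniform points, and let $\mathcal C=\mathcal C_{n,\alpha}$. With probability tending to one over the design,*
$$b_n^*(\delta)\asymp\Big(\frac{\log n}{n}\Big)^{\nu}\sqrt{\log(n/\delta)} .$$

**Remark 3.1.** Off the grid, the GLRT can have the wrong rate. Take the triangular covariance $K(x,y)=1-|x-y|/2$. The increments of $X$ and the sum $X_1+X_n$ are independent. Hence $I_t=1/\Delta_t$ and the $Z_t$ are independent.

Let one gap have length $1/2$, let the others share the remaining length equally, and allow all $t$. By (a), $b_n^*(\delta)$ stays bounded. The GLRT is symmetric in the $Z_t$, so for any threshold its risk is at least the minimax risk with all $\mu_t=\sqrt2\,b$. That risk tends to $1$ if $b=o(\sqrt{\log n})$.

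### 3.2 Stationary processes on the grid

**Assumption 3.2.** $K$ is stationary, $\hat K$ is bounded, and $\hat K(\omega)=A|\omega|^{-2\nu-1}(1+e(\omega))$, where $A,\nu>0$ and $e(\omega)\to0$ as $|\omega|\to\infty$.

Define
$$\mathsf g(\lambda)=4\sin^2\frac\lambda2\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2\nu-1},\qquad J_\nu=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\mathsf g(\lambda)},\qquad \mathcal I_n=\frac{J_\nu}{A}\,n^{2\nu}.$$
Since $1/\mathsf g\asymp|\lambda|^{2\nu-1}$, the constant $J_\nu$ is finite. For example, $J_{1/2}=1$ and $J_{3/2}=6(\sqrt3-1)$.

**Theorem 3.2.** *Consider the grid setting under Assumption 3.2, and give the GLRT the threshold $r_n$.*

*(a) Let $b_n=n^{-\nu}\sqrt{2A\log n/J_\nu}$. Then $\varphi_n^*(\gamma b_n)\to1$ for $0<\gamma<1$, and $\varphi_n(T_{GLRT};\gamma b_n)\to0$ for $\gamma>1$.*

*(b) If $e(\omega)=o((\log|\omega|)^{-1/2})$, then uniformly in $b>0$ both $\varphi_n^*(b)$ and $\varphi_n(T_{GLRT};b)$ equal*
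$$\Phi\Big(\sqrt{2\log n}-b\,n^{\nu}\sqrt{J_\nu/A}\Big)+o(1).$$

Part (b) applies to the Matérn and rational classes, where $e(\omega)=O(\omega^{-2})$. It also applies to the powered exponential class, where the tail expansion of stable densities [16] gives $e(\omega)=O(|\omega|^{-2\nu})$.

### 3.3 Gaussian covariance function

Let $\mathsf h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$, and put
$$\Psi(\mu)=\min_{r\ge0}\big\{2\Phi(-r)+\Phi(r-\mu)-\Phi(-r-\mu)\big\}.$$
This is the minimax risk of a two-sided test based on one normal observation.

**Theorem 3.3.** *Consider the grid setting with $K(r)=\sigma^2\exp(-r^2/(2\rho^2))$. Uniformly in $t\in\mathcal C_{n,\alpha}$,*
$$I_t=\big(1+O(n^{-1/2})\big)\binom{n-2}{t-1}^2\frac{(\rho n)^{2n-2}}{\sigma^2(n-1)!}\exp\Big(\frac{(t/n-1/2)^2}{\rho^2}\Big). \tag{3.1}$$
*Uniformly in $b>0$, we have $\varphi_n^*(b)=\Psi(\mu)+o(1)$. The GLRT attains this risk with the threshold that minimizes the expression defining $\Psi(\mu)$. For fixed $\delta\in(0,1)$, with constants depending also on $\delta$,*
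$$b_n^*(\delta)\asymp n^{5/4}\big(e^{1+2\mathsf h(\alpha)}\rho^2n\big)^{-n/2}.$$

The problem is therefore asymptotically no harder than testing at the single least informative location.

## 4 Detection risk of the plug-in GLRT

We stay in the grid setting, now with $K$ unknown. As in [12], we learn the dependence from the observations that precede every candidate location. A jump at $t$ alters only the $t$-th increment $Y_t=X_{t+1}-X_t$. It is thus an additive outlier in $Y$, which suggests an interpolation residual in the spirit of Fox [7].

Put $p=\lceil\sqrt{\log n}\rceil$ and $M=2^p$, so that $M=n^{o(1)}$. Define
$$\mathcal A=\Big\{(a_j)_{|j|\le M}:\ \sum_jj^ka_j=0\text{ for }0\le k<p\Big\},\qquad V_t(a)=\sum_{|j|\le M}a_jY_{t+j}.$$
Let $\mathcal B=\{k:M<k\le\alpha n-M\}$. For large $n$ the test has two steps.

- *Estimation.* Let $\tilde a$ minimize $\tilde Q(a)=|\mathcal B|^{-1}\sum_{k\in\mathcal B}V_k(a)^2$ over $a\in\mathcal A$ with $a_0=1$.
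- *Detection.* Put $\tilde T=\mathbf 1\{\max_{t\in\mathcal C_{n,\alpha}}V_t(\tilde a)^2\ge2\tilde Q(\tilde a)\log n\}$.

This is the GLRT based on the local contrasts $V_t(a)$, $a\in\mathcal A$, with their empirical covariance plugged in. It uses only $X$ and $\alpha$.

**Theorem 4.1.** *Both parts of Theorem 3.2 hold with $\tilde T$ in place of $T_{GLRT}$.*

## 5 Minimax lower bound: decorrelation of the scores

The lower bound of [12] compares $\mathbb P_0$ with a single alternative, so it cannot capture the cost of searching over $t$. Theorem 3.1 uses a mixture of many alternatives with nearly uncorrelated scores. The next result supplies them.

**Proposition 5.1.** *Under Assumption 3.1, for every design, every $S\subset\{1,\dots,n-1\}$ and all signs $\varepsilon_t$,*
$$\operatorname{var}\Big(\sum_{t\in S}\varepsilon_tZ_t\Big)\le C|S|^{2-2\kappa}.$$
*Consequently, for each $t$ and each $\epsilon\in(0,1)$, at most $C\epsilon^{-1/\kappa}$ indices $t'$ satisfy $|\operatorname{cov}(Z_t,Z_{t'})|>\epsilon$.*

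The proof is an interpolation problem in $H^s$. For integer $s$, the trace norm is described by local sums of squared divided differences [2, 14]. For fractional $s$ the norm is nonlocal, and we compare it with a Dirichlet form on the divided differences.

## 6 Discussion

The formula in Theorem 3.1 is informative when $\ell$ is large. When $\ell$ stays bounded, Corollary 3.1(a) determines the detectable jump only up to constants. In the grid setting the error in the formula is $O(\log\log n/\sqrt{\log n})$, which decays slowly.

Theorem 4.1 is stated for each fixed stationary covariance on the grid. Adaptation on irregular designs remains open. We have not revisited the increasing domain results of [12].

## Appendix A. Proofs

We use two standard facts throughout.

First, $z^\top\Sigma_n^{-1}z$ is the least squared reproducing kernel norm of an interpolant of $z$. Under Assumption 3.1, therefore,
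$$z^\top\Sigma_n^{-1}z\asymp\min\{\|f\|_s^2:\ f(x_k)=z_k\text{ for all }k\}. \tag{A.1}$$
We write $f_t$ for the minimizer when $z=\xi_t$, so that $\|f_t\|_s^2\asymp I_t$.

Second, for $m\ge1$ and knots $y_0<\dots<y_m$, the divided difference satisfies $m!\,[y_0,\dots,y_m]f=\int f^{(m)}B$. Here the B-spline $B$ is a probability density on $[y_0,y_m]$, bounded by $m/(y_m-y_0)$ [5]. For any probability density $B\le\Lambda/|U|$ on an interval $U$, Jensen's inequality gives
$$\int_U\Big(g-\int gB\Big)^2\le\frac{\Lambda}{|U|}\iint_{U^2}(g(x)-g(y))^2\,dx\,dy\le2\Lambda|U|^{2\theta}[g]_{\theta,U}^2. \tag{A.2}$$

### A.1 Proofs for Section 3

**Proof of Theorem 3.1.** *Upper bound.* Since $2\Phi(-y)\le y^{-1}e^{-y^2/2}$ and $\ell\ge u$, equation (2.1) bounds the false alarm probability by $1/\ell$. Every miss probability is at most $\Phi(\ell-\mu)$. This equals $\Phi(u-\mu)$ if $\ell=u$. Otherwise it equals $\Phi(-\ell)\le1/\ell$.

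*Lower bound.* If $\mu>2u$, then $\Phi(u-\mu)\le1/\ell$ and there is nothing to prove. Bounded values of $\ell$ are covered by enlarging $C$. We may thus assume that $\mu\le2u$ and that $\ell=u$ is large.

Let $u_t=u+\mu_t-\mu$ and $N(v)=\#\{t\in\mathcal C:u_t\le v\}$. By (2.1),
$$1=\int_u^\infty N(v)\,ve^{-v^2/2}\,dv .$$
Since $\int_u^\infty v^{-2}dv<1$, some $v\ge u$ satisfies $N(v)\ge v^{-3}e^{v^2/2}$. Put $\eta=v+\mu-u\in(0,2v]$. If $u_t\le v$, then $\mu_t\le\eta$. The jump $\beta_t=\eta/\sqrt{I_t}$ is then at least $b$, so it belongs to the alternative.

Choose greedily among these $N(v)$ indices, using Proposition 5.1 with $\epsilon=v^{-4}$. This gives a set $S$ whose scores have pairwise correlations at most $v^{-4}$ in absolute value, with
$$|S|\ge c\,v^{-3-4/\kappa}e^{v^2/2}.$$
Define $y>0$ by $e^{y^2/2}=c\,v^{-5-4/\kappa}e^{v^2/2}$. Then $y\ge v-C(\log v)/v$ and $e^{y^2/2}\le|S|/v^2$.

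Consider the truncated likelihood ratios and their average,
$$L_t=e^{\eta Z_t-\eta^2/2}\,\mathbf 1\{Z_t\le y\},\qquad\bar L=\frac1{|S|}\sum_{t\in S}L_t .$$
We have $\mathbb E_0L_t=\Phi(y-\eta)$ and $L_t\le e^{y^2/2}$, so $\mathbb E_0L_t^2\le|S|/v^2$. If $t\ne t'$ in $S$ have correlation $r$, exponential tilting gives
$$\mathbb E_0L_tL_{t'}=e^{\eta^2r}\,\mathbb P_0\big(Z_t\vee Z_{t'}\le y-\eta(1+r)\big)=\Phi(y-\eta)^2+O(v^{-2}).$$
Here we used that the bivariate normal distribution function is Lipschitz in its arguments and in $r\in[-1/2,1/2]$. Hence $\operatorname{var}_0\bar L\le Cv^{-2}$. Every test therefore satisfies
$$\varphi_n(T;b)\ge\mathbb E_0[T+(1-T)\bar L]\ge\mathbb E_0(1\wedge\bar L)\ge\Phi(y-\eta)-C/v .$$
Since $y-\eta\ge u-\mu-C(\log v)/v$ and $v\ge\ell$, the proof is complete. ∎

**Proof of Corollary 3.1.** (a) The test that rejects when some $|Z_t|\ge\mu_t/2$ has risk at most $2\sum_te^{-\mu_t^2/8}$. For $b=\sqrt8\,\bar b(\delta)$, this is at most $2\delta^2\le\delta$.

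Conversely, suppose that $\varphi_n^*(b)\le\delta$. A single alternative gives $2\Phi(-\mu/2)\le\delta$, so $\mu\ge1$ and $\mu^2\ge c\log(1/\delta)$. If $u>\mu+1$, Theorem 3.1 gives $\Phi(1)-C\log(2+u)/u\le1/2$, so $u$ is bounded. In all cases $u\le C_1\mu$ for some $C_1\ge1$, and hence $u+\mu_t-\mu\le C_1\mu_t$. By (2.1), for $C_2$ large enough,
$$\sum_te^{-C_2^2\mu_t^2/2}\le e^{-(C_2^2-C_1^2)\mu^2/2}\le\delta .$$
Thus $\bar b(\delta)\le C_2b$.

(b) Let $\bar\mu=\bar b(1)\min_t\sqrt{I_t}$ and $b=\gamma\bar b(1)$. Evaluating the left side of (2.1) at $\bar\mu$ shows that $u\le\bar\mu$ if $\gamma>1$, and $u\ge\bar\mu$ if $\gamma<1$. Since $\mu=\gamma\bar\mu\to\infty$, Theorem 3.1 gives the claim.

(c) Lemma B.2 gives $I_t\asymp n^{2\nu}$ on $\mathcal C_{n,\alpha}$. Now apply (a) and (b).

(d) Write the spacings as independent standard exponential variables divided by their sum. With probability tending to one, the following hold:

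- all gaps are at most $2(\log n)/n$;
- $x_t-x_1\ge\alpha/2$ for all $t\in\mathcal C_{n,\alpha}$;
- at least $\sqrt n$ indices $t\in\mathcal C_{n,\alpha}$ have $\Delta_t\ge(\log n)/(4n)$.

By Lemma B.2, $I_t\gtrsim(n/\log n)^{2\nu}$ on all of $\mathcal C_{n,\alpha}$, and the reverse bound holds for at least $\sqrt n$ indices. Now apply (a). ∎

**Proof of Theorem 3.2.** Assumption 3.1 holds by Lemma B.1. The sampled sequence and its increments have spectral densities
$$\mathsf f_n(\lambda)=n\sum_k\hat K\big(n(\lambda+2\pi k)\big),\qquad\mathsf g_n(\lambda)=4\sin^2(\lambda/2)\,\mathsf f_n(\lambda),$$
so that $z^\top\Sigma_nz=\frac1{2\pi}\int_{-\pi}^\pi|\hat z|^2\mathsf f_n$. Put $e_n=\sup_{|\omega|\ge\sqrt n}|e(\omega)|$. For large $n$ and $|\lambda|\le\pi$, Assumption 3.2 gives
$$n^{-2\nu}\lesssim\mathsf f_n\lesssim n^{-2\nu}|\lambda|^{-2s},\qquad\mathsf g_n=An^{-2\nu}\mathsf g\,(1+O(e_n))\ \text{ if }|\lambda|\ge n^{-1/2}. \tag{A.3}$$

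We first bound $I_t$ from above. Integrating the Dirichlet kernel gives
$$\xi_t(k)=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin((k-t-1/2)\lambda)}{2\sin(\lambda/2)}\,d\lambda .$$
Write $\xi_t=\xi^{lo}+\xi^{hi}$, where the two terms integrate over $|\lambda|<n^{-1/2}$ and over its complement. By Cauchy–Schwarz, for every $z\in\mathbb R^n$,
$$(z^\top\xi^{hi})^2\le z^\top\Sigma_nz\cdot\frac1{2\pi}\int_{n^{-1/2}\le|\lambda|\le\pi}\frac{d\lambda}{\mathsf g_n}.$$
Hence $(\xi^{hi})^\top\Sigma_n^{-1}\xi^{hi}\le\mathcal I_n(1+O(e_n))$.

Replacing $k$ by $nx$ in the integral for $\xi^{lo}$ gives an interpolant $h(x)$. It is uniformly bounded, because the sine integral is bounded. The Fourier transform of $h'$ is uniformly bounded and supported in $[-\sqrt n,\sqrt n]$. By Plancherel's theorem,
$$\|h\|_s^2\lesssim1+\int_{|\omega|\le\sqrt n}|\omega|^{2s-2}d\omega\lesssim n^{\nu}.$$
By (A.1) and the triangle inequality, $I_t\le\mathcal I_n(1+O(e_n+n^{-\nu/2}))$.

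For the lower bound, let $a\in\mathcal A$ have $a_0=1$. Then $V_t(a)=z^\top X$ with $z^\top\xi_t=1$, so Cauchy–Schwarz gives $I_t\ge1/\operatorname{var}V_t(a)$. Combining this with Lemma B.3, we obtain
$$I_t=\mathcal I_n\big(1+O(e_n+M^{-c})\big)\quad\text{uniformly in }t\in\mathcal C_{n,\alpha}. \tag{A.4}$$

The union bound gives $\varphi_n(T_{GLRT};b)\le1/r_n+\Phi(r_n-\mu)$. By (A.4), $\bar b(1)/b_n\to1$. Part (a) now follows from Corollary 3.1(b).

In part (b), the relative error in (A.4) is $o(1/r_n)$. If $b\sqrt{\mathcal I_n}\le2r_n$, then $\mu_t=b\sqrt{\mathcal I_n}+o(1)$ uniformly in $t$. Hence $u=\sqrt{2\log|\mathcal C_{n,\alpha}|}+o(1)=r_n+o(1)$, and the lower bound of Theorem 3.1 matches the bound for the GLRT. If $b\sqrt{\mathcal I_n}>2r_n$, all quantities in (b) are $o(1)$. ∎

**Proof of Theorem 3.3.** By scaling, take $\sigma=1$. Put $\epsilon=(\rho n)^{-2}$, $q=e^{-\epsilon}$ and $(q)_j=\prod_{i=1}^j(1-q^i)$. Let $\binom jk_q=(q)_j/((q)_k(q)_{j-k})$. We use the factorization of Loh and Lam [13], which is also used in [12]. For $0\le j\le n-1$, let
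$$\Theta_j=\sum_{k=0}^j(-\sqrt q)^{\,j-k}\binom jk_qX_{k+1}.$$
The $q$-binomial theorem gives $\operatorname{cov}(\Theta_j,X_{j+1-l})=q^{l^2/2}\prod_{i=1}^j(1-q^{i-l})$, which vanishes for $1\le l\le j$. So the $\Theta_j$ are independent, with variances $(q)_j$. If $\vartheta_j$ is the value of $\Theta_j$ at $X=\xi_t$, then
$$I_t=\sum_{j=0}^{n-1}\vartheta_j^2/(q)_j. \tag{A.5}$$

Since $1-q^i=i\epsilon\exp(-i\epsilon/2+O(i^2\epsilon^2))$, we have
$$(q)_j=j!\,\epsilon^j\exp\big(-\epsilon j(j+1)/4+O(1/n)\big). \tag{A.6}$$
It follows that $q^{(j-k)/2}\binom jk_q=\binom jkh_j(k)$, where $h_j(k)=e^{-\epsilon k(j-k)/2}+O(1/n)$. In particular, $h_j(k+1)-h_j(k)=O(1/n)$.

Apply Gauss's identity $\sum_kw^k\binom jk_{w^2}=\prod_{i=1}^j(1+w^i)$ at $w=-\sqrt q$. Pairing consecutive factors shows that the coefficients of $\Theta_j$ have sum in $[0,1]$. Thus $|\vartheta_j|\le1/2$ for $j<t$. For $j\ge t$, summation by parts gives
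$$\pm\vartheta_j=\binom{j-1}{t-1}h_j(t-1)+O\Big(1+\frac1n\sum_{k\le t-2}\binom{n-2}k\Big).$$

Suppose that $t\le n/2+1$, and put $c_t=\binom{n-2}{t-1}$. Ratios of consecutive binomial coefficients give $\binom{n-2}{t-1-i}\le2c_te^{-i(i-1)/n}$. The error term above is therefore $O(c_t/\sqrt n)$. With $\tau=t/n$, we obtain
$$|\vartheta_j|\lesssim c_t\ \text{ for all }j,\qquad|\vartheta_{n-1}|=c_t\big(e^{-\tau(1-\tau)/(2\rho^2)}+O(n^{-1/2})\big).$$
Since $(q)_{n-1}/(q)_j\le(\rho^2n)^{-(n-1-j)}$, the last term of (A.5) is a fraction $1-O(1/n)$ of the sum. With (A.6), this proves (3.1) for these $t$. It also shows that $\operatorname{corr}(Z_t,\Theta_{n-1})^2=1-O(1/n)$.

Time reversal gives (3.1) for $t\ge n/2-1$, together with the same correlation bound for the reversed version of $\Theta_{n-1}$. The index $t_0=\lfloor n/2\rfloor$ lies in both ranges. Hence $|\operatorname{corr}(Z_t,Z_{t_0})|=1-O(1/n)$ on $\mathcal C_{n,\alpha}$. Under $\mathbb P_0$, the union bound then gives
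$$\max_t|Z_t|=|Z_{t_0}|+O_{\mathbb P}\big(\sqrt{(\log n)/n}\big).$$

The GLRT with threshold $r$ thus has false alarm probability $2\Phi(-r)+o(1)$, uniformly in $r$. Its miss probabilities are at most $\Phi(r-\mu)-\Phi(-r-\mu)$. This gives the upper bound $\Psi(\mu)+o(1)$.

For the lower bound, take $t$ minimizing $I_t$ and mix $\mathbb P_{t,b}$ and $\mathbb P_{t,-b}$ equally. The likelihood ratio $e^{-\mu^2/2}\cosh(\mu Z_t)$ increases with $|Z_t|$. The Neyman–Pearson lemma gives $\varphi_n^*(b)\ge\Psi(\mu)$.

Finally, $\Psi(0+)=1$ and $\Psi(\infty)=0$. By (3.1) and Stirling's formula, $\min_tI_t\asymp n^{-5/2}(e^{1+2\mathsf h(\alpha)}\rho^2n)^n$. This gives the order of $b_n^*(\delta)$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.1.** Let $V_t^0(a)$ be the centred version of $V_t(a)$, and let $Q(a)$ be its variance. Let $a^*$ minimize $Q$ over $a\in\mathcal A$ with $a_0=1$, and put $Q^*=Q(a^*)$. Under every hypothesis, $\tilde Q$ and $\tilde a$ are functions of the noise alone.

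For $a\in\mathcal A$, put $w(\lambda)=(e^{i\lambda}-1)\hat a(\lambda)$. This trigonometric polynomial has degree at most $M+1$ and a zero of order at least $p+1$ at $0$. For large $n$ we have $p+1\ge s$, so Bernstein's inequality gives
$$|w(\lambda)|\le\|w\|_\infty\min\{1,(2M|\lambda|)^{p+1}\}\le\|w\|_\infty(2M|\lambda|)^s .$$
By (A.3), $\|w\|_\infty^2\lesssim M\int|w|^2\lesssim Mn^{2\nu}Q(a)$. The spectral density $|w|^2\mathsf f_n$ of $V^0_\cdot(a)$ is therefore at most $CM^{2s+1}Q(a)$. The same bound holds for the operator norm of the covariance matrix $\Gamma$ of $(V_k^0(a))_{k\in\mathcal B}$. Hence
$$\operatorname{var}\tilde Q(a)=2|\mathcal B|^{-2}\operatorname{tr}\Gamma^2\lesssim M^{2s+1}Q(a)^2/n .$$

Choose a $Q$-orthonormal basis $(a^i)$ of $\mathcal A$. It has at most $2M+1$ elements. By polarization, the matrix of $\tilde Q-Q$ in this basis has expected squared Frobenius norm $O(M^{2s+3}/n)=n^{-1+o(1)}$. So, on an event that depends only on the noise and has probability tending to one,
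$$|\tilde Q(a)-Q(a)|\le n^{-1/3}Q(a)\ \text{ for all }a\in\mathcal A,\qquad\max_{t,i}|V_t^0(a^i)|\le2\sqrt{\log n}.$$

On this event $|\tilde Q(\tilde a)/Q^*-1|\le n^{-1/3}$. Since $a^*$ is $Q$-orthogonal to $\tilde a-a^*$,
$$Q(\tilde a-a^*)=Q(\tilde a)-Q^*\le3n^{-1/3}Q^* .$$
Expanding $\tilde a-a^*$ in the basis and using Cauchy–Schwarz, we get $\max_t|V_t^0(\tilde a)-V_t^0(a^*)|\le n^{-1/7}\sqrt{Q^*}$ for large $n$.

The variables $V_t^0(a^*)/\sqrt{Q^*}$ are standard normal. Under $\mathbb P_{t,\beta}$ we have $V_t(\tilde a)=\beta+V_t^0(\tilde a)$. Therefore, uniformly in $b$,
$$\varphi_n(\tilde T;b)\le o(1)+2n\,\Phi(-r_n+n^{-1/8})+\Phi\big(r_n+n^{-1/8}-b/\sqrt{Q^*}\big).$$
The middle term tends to zero. Lemma B.3 now gives the upper bounds, as in the last two paragraphs of the proof of Theorem 3.2. The lower bounds hold for every test. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 5.1.** The second claim follows from the first. Indeed, let $S$ be the set of indices in question, and let $\varepsilon_{t'}$ be the sign of $\operatorname{cov}(Z_t,Z_{t'})$. Cauchy–Schwarz gives $\epsilon|S|\le C|S|^{1-\kappa}$.

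For the first claim, put $z=\sum_{t\in S}\varepsilon_tI_t^{-1/2}\xi_t$. The variance equals $z^\top\Sigma_n^{-1}z$. By (A.1), it suffices to find an interpolant $f$ of $z$ with $\|f\|_s\lesssim|S|^{1-\kappa}$. Lemma B.2(i) and Hölder's inequality give
$$\max_k|z_k|\lesssim\sum_{t\in S}\Delta_t^{\kappa}\le|S|^{1-\kappa}. \tag{A.7}$$

*The case $\nu\le1/2$.* Let $f$ be the piecewise linear interpolant, constant outside $[x_1,x_n]$. With $q=1/(1-\nu)\in(1,2]$, Lemma B.2(i) gives
$$\int|f'|^q=\sum_{t\in S}I_t^{-q/2}\Delta_t^{1-q}\lesssim|S| .$$
The Sobolev embedding $W^{1,q}(0,1)\subset H^s(0,1)$ and (A.7) give $\|f\|_s\lesssim|S|^{1-\nu}$.

*The case $\nu>1/2$.* Now $m\ge1$ and $\kappa=1/2$. Removing at most $2m$ indices changes the standard deviation by at most $2m$. We may thus assume that $S$ is nonempty and that $m\le t\le n-m$ for all $t\in S$.

For $1\le j\le n-m$, let $W_j=[x_j,x_{j+m}]$ and $w_j=|W_j|$. Let $B_j$ be the B-spline with knots $x_j,\dots,x_{j+m}$. Each point lies in at most $m+1$ of the windows $W_j$. For a function or a data vector $f$, put $d_j(f)=m!\,[x_j,\dots,x_{j+m}]f$. Define a nonnegative quadratic form on $\mathbb R^{n-m}$ by
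$$\mathcal E(d)=\min_g\Big\{\|g\|_\theta^2+\sum_jw_j^{-2\theta}\int_{W_j}(g-d_j)^2\Big\},$$
and let $(\mathcal E_{jk})$ be its matrix.

*Step 1: comparison with the Sobolev norm.* Taking $g=f^{(m)}$ and using (A.2) on each window gives
$$\mathcal E(d(f))\lesssim\|f\|_s^2. \tag{A.8}$$
Conversely, we claim that for every $d$ there is $g$ with
$$\int gB_j=d_j\ \text{ for all }j,\qquad\|g\|_\theta^2\lesssim\mathcal E(d). \tag{A.9}$$

We use local dual functions, following de Boor [2]. Let $\psi_j=F_j^{(m)}$, where
$$F_j(x)=\frac{w_j}{m!}\,\chi\Big(\frac{x-x_j}{w_j}\Big)\prod_{i=1}^{m-1}(x-x_{j+i}).$$
The function $F_j$ vanishes at $x_k$ for $k<j+m$. At the points $x_k$ with $k>j$, it agrees with a polynomial of degree $m-1$. Evaluating the one remaining divided difference gives $\int\psi_jB_k=d_k(F_j)=\mathbf 1\{j=k\}$.

Moreover, $\psi_j$ is supported in $W_j$, with $|\psi_j|\lesssim1$ and $|\psi_j'|\lesssim1/w_j$. Hence $\|\psi_j\|_\theta^2\lesssim w_j^{1-2\theta}$. For each pair $(x,y)$, at most $2m+2$ of the differences $\psi_j(x)-\psi_j(y)$ are nonzero. Therefore
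$$\Big\|\sum_jc_j\psi_j\Big\|_\theta^2\lesssim\sum_jc_j^2w_j^{1-2\theta}.$$
Let $g_0$ attain $\mathcal E(d)$, and put $c_j=d_j-\int g_0B_j$. Then $c_j^2\le(m/w_j)\int_{W_j}(g_0-d_j)^2$. So $g=g_0+\sum_jc_j\psi_j$ satisfies (A.9).

*Step 2: the form is bounded by its diagonal.* This is the Beurling–Deny argument. Replacing $g$ by $|g|$ shows that $\mathcal E(|d|)\le\mathcal E(d)$. Applied to a difference of two unit vectors, this gives $\mathcal E_{jk}\le0$ for $j\ne k$. Consequently
$$\mathcal E(d)\le\mathcal E(d)+\mathcal E(|d|)\le2\sum_j\mathcal E_{jj}d_j^2. \tag{A.10}$$
Taking $g=0$ also gives $\mathcal E_{jj}\le w_j^{1-2\theta}$.

*Step 3: a single jump.* Fix $t\in S$ and write $d^t=d(\xi_t)$. We show that
$$\sum_j\mathcal E_{jj}(d_j^t)^2\lesssim I_t. \tag{A.11}$$

For $i<k$, put $D(i,k)=(-1)^{k-t-1}[x_i,\dots,x_k]\xi_t$. This vanishes unless $i\le t<k$. We have $D(t,t+1)=1/\Delta_t$ and, for $k-i\ge2$,
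$$D(i,k)=\frac{D(i+1,k)+D(i,k-1)}{x_k-x_i}. \tag{A.12}$$
Thus $D(i,k)>0$ for $i\le t<k$. So $d_j^t\ne0$ exactly when $t-m<j\le t$, and these entries alternate in sign.

We first prove that, for $t-m<j<t$,
$$w_{j+1}<w_j/2\quad\Longrightarrow\quad|d_j^t|\,w_j\le m\,|d_{j+1}^t|\,w_{j+1}. \tag{A.13}$$
The hypothesis gives $x_{j+1}-x_j\ge w_j-w_{j+1}>w_{j+1}$. Put $\varrho_k=D(j,k)/D(j+1,k+1)$ for $t\le k\le j+m$. Then $\varrho_t=0$. Applying (A.12) to the numerator and the denominator gives, for $k>t$,
$$\varrho_k\le(1+\varrho_{k-1})\,\frac{x_{k+1}-x_{j+1}}{x_k-x_j}.$$
The fraction is at most $1$, and it equals $w_{j+1}/w_j$ when $k=j+m$. Hence $\varrho_{j+m}\le mw_{j+1}/w_j$, which is (A.13).

Let $j^*$ index a shortest window among those with $t-m<j\le t$. Consider such a $j$ with $j<j^*$. The interval $U=W_j\cup W_{j+1}$ lies in $W_j\cup W_{j^*}$, so $|U|\le2w_j$. Define a probability density on $U$ by
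$$B=\frac{|d_{j+1}^t|B_j+|d_j^t|B_{j+1}}{|d_j^t|+|d_{j+1}^t|}.$$
Then $B\lesssim1/w_j$. This is immediate if $w_{j+1}\ge w_j/2$, and it follows from (A.13) otherwise.

Let $g=f_t^{(m)}$. Since $d_j^t$ and $d_{j+1}^t$ have opposite signs, $\int gB=0$. By Jensen's inequality and (A.2),
$$\mathcal E_{jj}(d_j^t)^2\le w_j^{1-2\theta}\int g^2B_j\le m\,w_j^{-2\theta}\int_Ug^2\lesssim[g]_{\theta,U}^2\lesssim I_t .$$
Reflecting the design gives the same bound for $j>j^*$. For $j^*$ itself, the triangle inequality for $\sqrt{\mathcal E}$ and (A.8) give
$$\sqrt{\mathcal E_{j^*j^*}}\,|d_{j^*}^t|\le\sqrt{\mathcal E(d^t)}+\sum_{j\ne j^*}\sqrt{\mathcal E_{jj}}\,|d_j^t|\lesssim\sqrt{I_t}.$$
This proves (A.11).

*Step 4: conclusion.* For each $j$, at most $m$ indices $t$ have $d_j^t\ne0$. By (A.10) and (A.11),
$$\mathcal E(d(z))\le2m\sum_{t\in S}I_t^{-1}\sum_j\mathcal E_{jj}(d_j^t)^2\lesssim|S| .$$
Take $g$ from (A.9) with $d=d(z)$. Let $f$ satisfy $f^{(m)}=g$ and agree with $z$ at $x_1,\dots,x_m$. Then $d(f)=d(z)$, so $f$ interpolates all of $z$.

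Since $t\ge m$ on $S$, we have $z_1=\dots=z_m$. By Rolle's theorem, $\|f-z_1\|_\infty\le\|g\|_{L^1}$. Together with (A.7) and (A.9), this gives $\|f\|_s^2\lesssim|S|$. ∎

## Appendix B. Auxiliary results

Call a measurable set $\Omega\subset\mathbb R$ *thick* if $\inf_y|\Omega\cap[y,y+L]|>0$ for some $L$. We use the Logvinenko–Sereda theorem [9]: if $\Omega$ is thick and $U$ is a bounded interval, then $\int_\Omega|\hat f|^2\ge c(\Omega,U)\int_{\mathbb R}|\hat f|^2$ for all $f\in L^2$ supported in $U$.

**Lemma B.1.** *Let $K$ be stationary, with $\hat K\lesssim(1+\omega^2)^{-s}$ on $\mathbb R$ and $\hat K\gtrsim(1+\omega^2)^{-s}$ on a thick set $\Omega$. Then Assumption 3.1 holds.*

*Proof.* Let $\phi(x)=x^{s-1}e^{-x}(1-\chi(x-R))$ for $x>0$, and $\phi(x)=0$ otherwise. This is a compactly supported $L^2$ function. The difference $\hat\phi(\omega)-\Gamma(s)(1+i\omega)^{-s}$ tends to zero in the Schwartz topology as $R\to\infty$. For a large fixed $R$, therefore, $|\hat\phi|^2\asymp(1+\omega^2)^{-s}$.

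Let $\zeta$ be a finite linear combination of point masses in $[0,1]$. Applying the Logvinenko–Sereda theorem to $\zeta*\phi$ gives
$$\int|\hat\zeta|^2\hat K\gtrsim\int_\Omega|\hat\zeta\hat\phi|^2\gtrsim\int|\hat\zeta|^2(1+\omega^2)^{-s}.$$
The reverse inequality is immediate. So on $[0,1]$, the kernel $K$ and the kernel with spectral density $(1+\omega^2)^{-s}$ dominate each other up to constants in the positive definite order. Their reproducing kernel spaces then coincide, with equivalent norms. The second of these spaces is $H^s(0,1)$. ∎

**Lemma B.2.** *Let Assumption 3.1 hold, and put $\bar\Delta=\max_k\Delta_k$.*

*(i) For every $t$, $\Delta_t^{-2\kappa}\lesssim I_t\lesssim\Delta_t^{-2\nu}$.*

*(ii) If $t>m$ and $x_t-x_1\ge\bar\Delta$, then $I_t\gtrsim\bar\Delta^{-2\nu}$.*

*Proof.* (i) The space $H^s$ embeds in the Hölder space $C^\kappa$. Hence $1=f_t(x_{t+1})-f_t(x_t)\lesssim\Delta_t^\kappa\sqrt{I_t}$. The function $\chi((x-x_t)/\Delta_t)-1/2$ interpolates $\xi_t$. By scaling, its squared norm is $O(\Delta_t^{1-2s})$.

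(ii) By (i), we may assume that $m\ge1$. Take the largest $i\le t-m$ with $x_t-x_i\ge\bar\Delta$, and put $U=[x_i,x_{t+1}]$. Then $|U|\le(m+2)\bar\Delta$.

The function $f_t+1/2$ vanishes at $x_i,x_{t-m+1},\dots,x_t$. The B-spline $B$ with these knots therefore satisfies $\int f_t^{(m)}B=0$ and $B\le m/\bar\Delta$. By Rolle's theorem and (A.2),
$$1=f_t(x_{t+1})+\tfrac12\le|U|^{m-1/2}\|f_t^{(m)}\|_{L^2(U)}\lesssim|U|^{\nu}\sqrt{I_t}.\qquad∎$$

**Lemma B.3.** *In the grid setting under Assumption 3.2, there is $c>0$ such that*
$$\min\{\operatorname{var}V_t(a):a\in\mathcal A,\ a_0=1\}\le\mathcal I_n^{-1}\big(1+O(e_n+M^{-c})\big).$$

*Proof.* Put $\gamma=1/\mathsf g$. On $[-\pi,\pi]$ we have $\gamma\asymp|\lambda|^{2\nu-1}$ and $|\gamma'|\lesssim|\lambda|^{2\nu-2}$. Let $L=\lfloor M^{1/(2\nu+4)}\rfloor$ and $\gamma_L(\lambda)=\gamma(|\lambda|\vee L^{-1})$.

The periodic function $\gamma_L$ has Lipschitz constant $O(L^2)$, and $\gamma_L\gtrsim L^{-2\nu}$. By Jackson's theorem there is an even trigonometric polynomial $P$ of degree at most $M/2$ with $\|P-\gamma_L\|_\infty\lesssim L^2/M$. For large $n$ this gives $|P/\gamma_L-1|\le1/L$.

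The normalized Fejér kernel $F(\lambda)=\big(\sin(L\lambda/2)/(L\sin(\lambda/2))\big)^2$ satisfies
$$0\le F\le1,\qquad1-F\le(L\lambda)^2,\qquad F\le\pi^2/(L\lambda)^2 .$$
Define $a$ by $\hat a=P(1-F)^p$. Its degree is at most $M/2+pL\le M$, and it vanishes to order $2p$ at $0$. So $a\in\mathcal A$.

Once $2p\ge2\nu-1$, the bounds above give $0\le\hat a\lesssim\gamma$ on $[-\pi,\pi]$. They also give $\hat a=\gamma\,(1+O(p/L))$ for $|\lambda|\ge L^{-1/2}$. The remaining frequencies contribute $O(L^{-\nu})$ to $\int\gamma$. Using (A.3), we obtain
$$a_0=\frac1{2\pi}\int\hat a=J_\nu+O(p/L+L^{-\nu}),$$
$$\operatorname{var}V_t(a)=\frac1{2\pi}\int\hat a^2\,\mathsf g_n=An^{-2\nu}\big(J_\nu+O(e_n+p/L+L^{-\nu})\big).$$
The filter $a/a_0$ has the required variance. ∎
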